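# When Is a Marginal Fisher Metric a Quotient Metric?

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *The Quotient Bayesian Learning Rule* [Lukashchuk et al., 2025, Theorems 1 and 2] asserts that a moment-parametrized marginal of a minimal exponential family, with its Fisher metric, is a Riemannian quotient of that family. **The theorem is false as stated, so no proof at full strength exists.** We give counterexamples to each of its three conclusions and then prove a sharp replacement. The three conclusions hold together exactly when $k$ linearly independent combinations of the sufficient statistics depend only on the retained variable, where $k$ is the dimension of the marginal family. The marginal family must then itself be exponential. The criterion follows from one score identity and the fact that $N^\top N$ and $NN^\top$ have the same nonzero eigenvalues. For the Student-$t$ distribution, the Normal–Wishart quotient metric exists but differs from the Fisher metric at every point.

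## 1 Introduction

Heavy-tailed distributions often become tractable once a latent variable is added. The Student-$t$ family, for instance, is not exponential, but it is a marginal of the Normal–Wishart family, which is. The Bayesian Learning Rule [Khan and Rue, 2023] computes natural gradients cheaply in exponential families, so one would like to take steps in the joint model and marginalize afterwards.

Lukashchuk et al. [2025] justify this procedure by claiming that marginalization is a Riemannian submersion between the two Fisher metrics. A small example shows the obstacle. Let
$$y\sim\mathcal N(\lambda,1),\qquad z\mid y\sim\mathcal N(y,1).\tag{1}$$
The joint law is a minimal regular exponential family with Fisher information $1$. The marginal $z\sim\mathcal N(\lambda,2)$ is parametrized by its mean and has Fisher information $1/2$. The map between the parameter spaces is the identity, so the quotient metric is $1$, not $1/2$.

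The discrepancy is the classical *missing information* [Orchard and Woodbury, 1972, Dempster et al., 1977, Louis, 1982]. The closest geometric work is Ay [2020], which characterizes the models on finite sample spaces for which marginalization preserves horizontal lengths. We use the same idea, together with a feature of exponential families: the directions that lose no information form a subspace that does not depend on the parameter. The whole question therefore reduces to a dimension count.

Section 3 states the counterexamples and the corrected theorems. Sections 4 and 5 apply them to natural gradients and to the Student-$t$ family. The proofs are in the appendices, and none uses a result of Lukashchuk et al. [2025].

## 2 Background and problem setup

### 2.1 Exponential families and their marginals

With respect to a $\sigma$-finite product measure $\mathrm dz\,\mathrm dy$, let
$$q_\lambda(z,y)=h(z,y)\exp\big(\lambda^\top T(z,y)-A(\lambda)\big),\qquad\lambda\in\Lambda .$$
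The set $\Lambda\subset\mathbb R^d$ is open and connected, as the natural parameter space of a regular family is. The family is *minimal*: $v^\top T$ is almost surely constant only for $v=0$. All the $q_\lambda$ have the same null sets. The score in direction $v$ and the Fisher matrix $F_\lambda\succ0$ are given by
$$s_v=v^\top(T-\mathbb E_\lambda T),\qquad u^\top F_\lambda v=\mathbb E_\lambda[s_us_v].$$

Integrating out $y$ gives a family $\{p_\xi:\xi\in\Xi\}$ and a surjection $\pi:\Lambda\to\Xi$ with
$$p_{\pi(\lambda)}(z)=\int q_\lambda(z,y)\,\mathrm dy .$$
We call $\{q_\lambda\}$ a *lift* of $\{p_\xi\}$. Two assumptions are in force throughout.

**Moment parametrization.** The set $\Xi$ is a $k$-dimensional embedded manifold. There is a function $m(z)\in\mathbb R^k$, integrable under every $p_\xi$, such that $e(\xi)=\mathbb E_{p_\xi}[m]$ is smooth, injective and of rank $k$. Thus $e$ is a global chart.

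This is Definition 1 of the source. We read its word "bijection" as a bijection onto the image, as its example of variance coordinates requires. Example (1) refutes the theorem even if $e$ must be onto $\mathbb R^k$.

**Existence of the marginal Fisher metric.** For almost every $z$, the density $p_\xi(z)$ is $C^1$ in $\xi$. The Fisher matrix $G_\xi$ is finite, continuous and positive definite. This spells out what the source presupposes when it refers to the Fisher metric of $\Xi$. All our counterexamples satisfy it.

### 2.2 The claim in matrix form

In any coordinates on $\Xi$, put
$$J=D\pi(\lambda),\qquad K_\lambda=JF_\lambda^{-1}J^\top .$$
The *horizontal space* is the $F_\lambda$-orthogonal complement of $\ker J$. It consists of the vectors $v=F_\lambda^{-1}J^\top a$, for which $Jv=K_\lambda a$ and $v^\top F_\lambda v=a^\top K_\lambda a$. Hence $J$ is onto exactly when $K_\lambda$ is invertible. In that case the horizontal lift of a tangent vector $u$ has squared length $u^\top K_\lambda^{-1}u$.

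The source's Theorem 1, Theorem 2(i) and Theorem 2(ii) therefore say, respectively:

- **(A)** The map $\pi$ is a smooth submersion, that is, every $K_\lambda$ is invertible.
- **(B)** The metric $F$ descends to $\Xi$, that is, $K_\lambda^{-1}$ depends only on $\pi(\lambda)$.
- **(C)** The quotient metric is the Fisher metric, that is, $K_\lambda^{-1}=G_{\pi(\lambda)}$.

## 3 Marginal quotient structure revisited

Each claim can fail even when the preceding ones hold. The examples are in Appendix A.

**Theorem 1** (The three claims fail). *Under the assumptions of Section 2.1, there are lifts for which:*

*(i) (A) fails, and no other smooth structure on $\Xi$ restores it;*

*(ii) (A) holds and (B) fails;*

*(iii) (A) and (B) hold and (C) fails.*

It remains to determine what holds for every lift, and which lifts satisfy the original claims. The next two theorems do so. They are proved in Appendix B.

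**Theorem 2** (What every lift satisfies). *The map $\pi$ is smooth, and it is a submersion on a dense open subset of $\Lambda$. The Fisher metric $G$ is the unique continuous metric on $\Xi$ such that*
$$J^\top G_{\pi(\lambda)}J=\operatorname{Cov}_\lambda\big(\mathbb E_\lambda[T\mid z]\big)=F_\lambda-\mathbb E_\lambda\big[\operatorname{Cov}_\lambda(T\mid z)\big]\qquad\text{for all }\lambda\in\Lambda.\tag{2}$$

So $\Xi$ does inherit its Fisher metric from the lift, but only after the missing information has been subtracted from $F$.

**Definition 1** (Visible directions). *The visible subspace of the lift is*
$$W=\{v\in\mathbb R^d:\ v^\top T\text{ is almost surely equal to a measurable function of }z\}.$$

The subspace $W$ does not depend on $\lambda$, because the null sets do not.

**Theorem 3** (Exact criterion). *At every $\lambda\in\Lambda$,*
$$G_{\pi(\lambda)}^{-1}-K_\lambda\succeq0,\qquad \operatorname{rank}\big(G_{\pi(\lambda)}^{-1}-K_\lambda\big)=k-\dim W.\tag{3}$$
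*Consequently, the following are equivalent:*

*(i) claims (A), (B) and (C) all hold;*

*(ii) $K_\lambda=G_{\pi(\lambda)}^{-1}$ for at least one $\lambda$;*

*(iii) $\dim W=k$.*

*When they hold, $\{p_\xi\}$ is a minimal exponential family with an open set of natural parameters.*

Since condition (iii) is necessary, no weaker additional hypothesis can recover the original conclusion.

## 4 Consequences for the learning rule

Let $L$ be a smooth objective on $\Xi$. The natural gradient of $L\circ\pi$ on $\Lambda$ is $F_\lambda^{-1}J^\top\nabla L$. This vector is already horizontal, and its image under $J$ is $K_\lambda\nabla L$. The natural gradient on $\Xi$ is $G^{-1}\nabla L$.

Wherever $\pi$ is a submersion, $K_\lambda\succ0$, so the lifted direction vanishes exactly at the stationary points of $L$ and is an ascent direction elsewhere. By Theorem 3, the two directions agree for every objective if and only if $\dim W=k$. For a non-exponential marginal family, this agreement fails at every point of every lift.

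## 5 The Student-$t$ family and its Normal–Wishart lift

The principal example of the source is
$$z\mid S\sim\mathcal N\big(\mu,(\kappa S)^{-1}\big),\qquad S\sim\mathcal W_n(r,\Psi),$$
with $z\in\mathbb R^n$, $\kappa>0$, $r>n-1$ and $\Psi\succ0$. Its marginal is the Student-$t$ law with location $\mu$, degrees of freedom $\nu=r-n+1$ and scale matrix $\Sigma=(\kappa\nu\Psi)^{-1}$.

**Theorem 4** (The Normal–Wishart quotient metric). *This lift satisfies (A) and (B). Let $Q=K^{-1}$ be its quotient metric. For the tangent vector that moves $\mu$ with velocity $u$ and fixes $(\Sigma,\nu)$,*
$$Q(u,u)=\frac{\nu+n-1}{\nu}\,u^\top\Sigma^{-1}u,\qquad G(u,u)=\frac{\nu+n}{\nu+n+2}\,u^\top\Sigma^{-1}u.\tag{4}$$
*The first coefficient is at least $1$ and the second is less than $1$, so (C) fails at every point.*

The proof, in Appendix C, is a direct computation valid for all $\nu>0$. For fixed $\nu$, the ratio of the two coefficients grows like $n/\nu$.

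## 6 Discussion

**Where the published proofs break.** Step 3 of Appendix B.3 of the source infers that an analytic determinant that is nonzero somewhere is nonzero everywhere. Analyticity gives this only on a dense open set, as in Theorem 2. Equation (50) of its Appendix B.4 asserts that the missing information vanishes on a complement of $\ker J$. In example (1), $\ker J=0$ and the missing information is $\operatorname{Var}(y\mid z)=1/2$.

**Position within the literature.** Identity (2) is the missing information principle cited in the introduction, and we reprove it only for completeness. Ay [2020] calls a model *cylindrical* when its tangent spaces split into directions horizontal and vertical for marginalization, and shows that this is equivalent to the preservation of horizontal lengths. Ay et al. [2025, Section 3] restate this result and also prove the ascent property used in Section 4. Our criterion is the exponential-family form of that condition, on general sample spaces and without assuming that $\pi$ is a submersion.

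The last assertion of Theorem 3 is close to the theory of *cuts* [Barndorff-Nielsen, 1978, Barndorff-Nielsen and Koudou, 1995]. Cheng [2026] measures horizontal information loss for group quotients, and gives a general form of the standard isometry argument used in Appendix C. The expression for $G$ in (4) is known [Lange et al., 1989]. What this note adds is the counterexamples, the rank formula (3) with its consequences, and the comparison in (4).

**Scope.** These results concern the geometric justification of the algorithm. They do not assess its reported experimental performance.

## 7 Conclusions

The marginal quotient theorem cannot be proved in its stated generality. Its conclusion holds precisely when $\dim W=k$, a condition that excludes every non-exponential marginal family. For an arbitrary lift, the correct relation between the two Fisher metrics is (2). The Normal–Wishart lift does define a Riemannian quotient metric on the Student-$t$ family, but that metric is not the Fisher metric.

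## A Illustrative counterexamples

This appendix proves Theorem 1. Each lift below is minimal with $\Lambda=\mathbb R^d$, and each marginal family is parametrized by its mean $\xi=\mathbb E[z]$. In the first two examples the marginals are all the Bernoulli laws with $\xi\in(0,1)$, so $G_\xi=1/(\xi(1-\xi))$.

### A.1 Marginalization need not be a submersion

Let $z,y\in\{0,1\}$ and $T=z+2y$. Give the four points $T=0,1,2,3$ the weights $h=1,4,4,1$. With $t=e^\lambda$, the odds of $z=1$ satisfy
$$\frac{\xi}{1-\xi}=\rho(t)=\frac{4t+t^3}{1+4t^2},\qquad \rho'(t)=\frac{4t^4-13t^2+4}{(1+4t^2)^2}.$$
Since $\rho$ tends to $0$ as $t\to0$ and to $\infty$ as $t\to\infty$, the map $\pi$ is onto $(0,1)$. The derivative changes sign at $t^2=(13\pm\sqrt{105})/8$. Thus $\pi$ has local extrema, and (A) fails.

Each fibre has at most three points, since $\rho(t)=c$ is a cubic equation. A submersion from $\mathbb R$ with finite fibres is locally injective, and $\pi$ is not injective near a local extremum. So no smooth structure on $\Xi$ makes $\pi$ a submersion.

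### A.2 The metric need not descend

Let $y_1,y_2$ be independent Bernoulli variables with means $a,b\in(0,1)$, and let $z=y_1y_2$. Here $T=(y_1,y_2)$, the natural parameters are the two logits, and $h=\mathbf 1\{z=y_1y_2\}$. We have
$$\xi=ab,\qquad J=\xi\,(1-a,\ 1-b),\qquad F=\operatorname{diag}\big(a(1-a),\,b(1-b)\big).$$
The Jacobian never vanishes, so (A) holds. However,
$$K=\xi\,(a+b-2\xi).$$
The points $(a,b)=(\tfrac12,\tfrac12)$ and $(\tfrac13,\tfrac34)$ both lie over $\xi=\tfrac14$. They give $K=\tfrac18$ and $K=\tfrac7{48}$, so (B) fails.

### A.3 The quotient metric need not be the Fisher metric

In example (1), $T=y$, $A(\lambda)=\lambda^2/2$ and $p_\xi=\mathcal N(\xi,2)$. Both $\pi$ and $e$ are the identity of $\mathbb R$, so (A) and (B) hold. But $K^{-1}=F=1$ and $G=1/2$, so (C) fails.

To obtain fibres of positive dimension, adjoin an independent latent variable with law $\mathcal N(\lambda_2,1)$. This changes neither $K$ nor $G$. $\square$

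## B Proofs of the corrected theorems

We use two standard results.

- If $\int|f|e^{\lambda^\top T}\mathrm d\omega$ is finite for all $\lambda$ in an open set, then $\int fe^{\lambda^\top T}\mathrm d\omega$ is real-analytic there and may be differentiated under the integral [Lehmann and Romano, 2005, Theorem 2.7.1].
- The critical values of a smooth map have measure zero (Sard's theorem) [Lee, 2012, Theorem 6.10]. We need this only for the density and uniqueness statements of Theorem 2.

### B.1 Proof of Theorem 2

**Step 1. Smoothness.** The map
$$e(\pi(\lambda))=e^{-A(\lambda)}\iint m\,h\,e^{\lambda^\top T}\,\mathrm dz\,\mathrm dy$$
is real-analytic. Since $e$ is a chart, $\pi$ is smooth.

**Step 2. The score identity.** Put $\Phi(z,\lambda)=\int he^{\lambda^\top T}\mathrm dy$. For almost every $z$, this integral is finite and equals $e^{A(\lambda)}p_{\pi(\lambda)}(z)$ at all rational $\lambda\in\Lambda$. Finiteness extends to all of $\Lambda$ because $\Phi$ is convex in $\lambda$. The equality then extends by continuity.

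The set of $z$ where $\Phi=0$ does not depend on $\lambda$ and has probability zero. Off this set, differentiation under the integral gives
$$J^\top\,\nabla_\xi\log p_\xi(z)\big|_{\xi=\pi(\lambda)}=\nabla_\lambda\big(\log\Phi(z,\lambda)-A(\lambda)\big)=\mathbb E_\lambda[T\mid z]-\mathbb E_\lambda T .$$
Taking second moments gives the first equality in (2). The second is the law of total covariance.

**Step 3. Generic rank and uniqueness.** The image of $e\circ\pi$ is a nonempty open subset of $\mathbb R^k$. By Sard's theorem, some $k\times k$ minor of its Jacobian is nonzero somewhere. This minor is analytic and $\Lambda$ is connected, so it is nonzero on a dense open set $U$.

On $U$ the matrix $J$ is onto, so (2) determines $G$ on $\pi(U)$. This set is dense in $\Xi$ because $\pi$ is a continuous surjection. Continuity then determines $G$ everywhere. $\square$

### B.2 Proof of Theorem 3

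**Step 1. The rank formula.** Fix $\lambda$ and drop the subscripts. By (2),
$$v^\top(F-J^\top GJ)\,v=\mathbb E\big[\operatorname{Var}(v^\top T\mid z)\big].\tag{5}$$
The right side is nonnegative and vanishes exactly when $v\in W$. Hence $F-J^\top GJ$ is positive semidefinite with kernel $W$.

Set $N=G^{1/2}JF^{-1/2}$. Then
$$I_d-N^\top N=F^{-1/2}(F-J^\top GJ)F^{-1/2},\qquad I_k-NN^\top=G^{1/2}(G^{-1}-K)G^{1/2}.$$
By the first identity, the eigenvalues of $N^\top N$ lie in $[0,1]$, and $1$ has multiplicity $\dim W$. The matrix $NN^\top$ has the same nonzero eigenvalues, with the same multiplicities. The second identity now gives (3).

**Step 2. The equivalences.** By Section 2.2, statement (i) says that $K_\lambda=G_{\pi(\lambda)}^{-1}$ for every $\lambda$. The rank in (3) does not depend on $\lambda$. It is therefore zero at one point exactly when it is zero at all points, and this happens exactly when $\dim W=k$.

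**Step 3. The marginal family is exponential.** Let $w_1,\dots,w_k$ be a basis of $W$, and write $w_i^\top T=t_i(z)$ almost surely. Functions of $z$ factor out of the integral over $y$. So for every $\lambda$ and all sufficiently small $a\in\mathbb R^k$,
$$p_{\pi(\lambda+\sum_ia_iw_i)}(z)\ \propto\ p_{\pi(\lambda)}(z)\,e^{a^\top t(z)}.\tag{6}$$
By (5), $(Jw)^\top G(Jw)=w^\top Fw$ for $w\in W$, so $J$ is injective on $W$. The inverse function theorem shows that the points $\pi(\lambda+\sum_ia_iw_i)$ cover a neighbourhood of $\pi(\lambda)$.

Call $\xi$ and $\xi'$ equivalent if $p_{\xi'}\propto p_\xi\,e^{a^\top t}$ for some $a$. This is an equivalence relation, and we have just shown that its classes are open. Since $\Xi=\pi(\Lambda)$ is connected, there is only one class.

Fixing $\xi_0$, every marginal thus has the form $p_\xi\propto p_{\xi_0}e^{\eta^\top t}$. The set of $\eta$ that occur is open by (6). No nontrivial linear combination of the $t_i$ is almost surely constant, because $T$ is minimal. $\square$

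## C Normal–Wishart

### C.1 The lift and its marginal

Write $x=z-\mu$ and $\delta=x^\top\Sigma^{-1}x$. The joint density is proportional to
$$\det(S)^{(r-n)/2}\exp\Big(-\tfrac12\operatorname{tr}\big[(\Psi^{-1}+\kappa xx^\top)S\big]\Big).\tag{7}$$
Its sufficient statistics are $Sz$, $z^\top Sz$, the upper triangle of $S$, and $\log\det S$. They are minimal. In a constant linear combination, varying $z$ eliminates the first two groups of coefficients, and rescaling $S$ eliminates the rest.

Integrating (7) over $S$ with the Wishart normalizing integral gives
$$p(z)\propto\det(\Psi^{-1}+\kappa xx^\top)^{-(r+1)/2}\propto(1+\delta/\nu)^{-(\nu+n)/2}.\tag{8}$$
On the open convex set of natural parameters where $\nu>4$, this family is moment-parametrized by $z$, the upper triangle of $zz^\top$, and $z_1^4$. Indeed, the mean $\mu$, the covariance $\nu\Sigma/(\nu-2)$ and the kurtosis $3+6/(\nu-4)$ of $z_1$ determine $(\mu,\Sigma,\nu)$ smoothly. On that set the example therefore meets the hypotheses of the original theorem. The computation below does not need this restriction.

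### C.2 Proof of Theorem 4

**Step 1. The quotient exists.** The variables $(\mu,\Sigma,\nu,\kappa)$ are global coordinates on $\Lambda$, and in them $\pi$ deletes $\kappa$. This proves (A).

For $c>0$, the bijection $(z,S)\mapsto(z,cS)$ sends the law with coordinates $(\mu,\Sigma,\nu,\kappa)$ to the law with coordinates $(\mu,\Sigma,\nu,\kappa/c)$. Its Jacobian does not involve the parameters, so it carries scores to scores. Thus $\kappa\mapsto\kappa/c$ is an isometry of $F$ that preserves $\pi$, and it carries horizontal lifts to horizontal lifts. These isometries act transitively on each fibre, which proves (B).

**Step 2. The quotient length.** By (7), the joint score in the location direction $u$ is $\kappa u^\top Sx$, which is odd in $x$. The density and the score for $\kappa$ are even in $x$. The location direction is therefore orthogonal to the fibre, so it is the horizontal lift. Using $\mathbb E[xx^\top\mid S]=(\kappa S)^{-1}$ and $\mathbb E S=r\Psi$, we get
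$$Q(u,u)=\mathbb E\big[(\kappa u^\top Sx)^2\big]=\kappa r\,u^\top\Psi u=\frac{\nu+n-1}{\nu}\,u^\top\Sigma^{-1}u .$$

**Step 3. The Fisher length.** By (8), the marginal score in direction $u$ is
$$\frac{(\nu+n)\,u^\top\Sigma^{-1}x}{\nu+\delta}.$$
Polar coordinates in (8) show that the direction of $\Sigma^{-1/2}x$ is uniform and independent of $\delta$. They also show that $b=\delta/(\nu+\delta)$ has the $\mathrm{Beta}(n/2,\nu/2)$ law. Hence
$$\mathbb E\,\frac{\delta}{(\nu+\delta)^2}=\frac{\mathbb E[b(1-b)]}{\nu}=\frac{n}{(\nu+n)(\nu+n+2)},$$
and
$$G(u,u)=\frac{(\nu+n)^2}{n}\;\mathbb E\Big[\frac{\delta}{(\nu+\delta)^2}\Big]\,u^\top\Sigma^{-1}u=\frac{\nu+n}{\nu+n+2}\,u^\top\Sigma^{-1}u .\qquad\square$$
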